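\documentclass[runningheads]{llncs}
\usepackage{amssymb,amsmath}
\begin{document}
\pagestyle{headings}

\newcommand{\If}{\leftarrow}
\newcommand{\SEM}{\ensuremath{\mathrm{SEM}}}
\newcommand{\WFS}{\ensuremath{\mathrm{WFS}}}
\newcommand{\At}{\ensuremath{\mathit{At}}}
\newcommand{\ProofOf}[1]{\bigskip\noindent\textit{Proof of #1:}\par\medskip\noindent}
\newcommand{\Step}[1]{\par\medskip\noindent{\bf #1}}
\newcommand{\EndProof}{\hfill\rule{1.5mm}{1.5mm}}

\title{Three Principles Characterizing the Well-Founded Semantics
       of Finite Propositional Logic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Three Principles Characterizing the Well-Founded Semantics}
\institute{}
\maketitle

\begin{abstract}
The well-founded semantics is shown to be the only semantics of finite
propositional normal logic programs that satisfies Cautious Monotonicity, a
weak form of Relevance, and Partial Evaluation. Here, a semantics gives every
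program a possibly three-valued model in which atoms without clauses are false.
Partial Evaluation is invariance under the transformations of Brass and Dix and
under one more: $\neg d$ may be replaced by $\neg b$ if $d \If b$ is the only
clause for $d$. This last transformation cannot be omitted. Tractability is
almost as restrictive as Cautious Monotonicity: Unless NP $=$ RP, the only
polynomial-time semantics satisfying the other two principles are the
well-founded semantics and its variant that makes all undefined atoms true. For
first-order programs, the well-founded semantics is the strongest semantics
that is sound for stable models and satisfies first-order forms of the three
principles.
\end{abstract}

\section{Introduction}

This paper determines which semantics of normal logic programs can combine
three familiar principles. Cautious Monotonicity says that storing a conclusion
as a fact destroys no other conclusion. Relevance says that the answer to a
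query depends only on the clauses the query calls. Partial Evaluation says that
unfolding and simplifying clauses preserves the meaning of a program. Bry
\cite{bry02} introduced the logic N$^4$ so as to give models to all normal
programs, the stable models among them. He named these three principles of Dix
\cite{dix95a,dix95b}, together with Cut, as properties his approach appeared to
have, and he left their study open. Other attempts to improve on the stable and
well-founded semantics have pursued similar aims.

The well-founded semantics is known to be the \emph{weakest} semantics
satisfying certain lists of such principles \cite{dix95b,brass99}. This leaves
room for stronger semantics, e.g.\ for one that reasons by cases over a
recursion cycle of even length. The main result of this paper, Theorem
\ref{thm:main}, removes this room. For finite propositional programs, the
well-founded semantics is the \emph{only} semantics satisfying the three
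principles. Partial Evaluation is understood as in \cite{brass99}, with one
addition: An atom defined merely as another name for a second atom may also be
unfolded under negation. Beyond the principles, it is only assumed that every
program gets a possibly three-valued model in which atoms without clauses are
false. Cut, Rationality, invariance under renaming, and any relationship to
stable models are not assumed.

A second group of results concerns semantics that satisfy Partial Evaluation
and weak Relevance but need not be cautiously monotonic. Unless NP $=$ RP, only
two of them are computable in polynomial time, the well-founded semantics and a
trivial variant of it. Each of them that is sound for stable models is either
the well-founded semantics or coNP-hard.

Section 2 fixes the notations and Section 3 states the principles. Section 4
presents the uniqueness theorem, Section 5 the results on tractability, and
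Section 6 a counterpart for first-order programs. Earlier work and open
questions are discussed in Section 7. All proofs are collected in the Appendix.

\section{Programs, Terminology, and Notations}

Except in Section 6, programs are finite and propositional, over a countably
infinite set $\At$ of atoms. A \emph{clause} is written $a \If B, \neg N$,
where $a$ is an atom and $B$ and $N$ are the finite sets of atoms occurring
positively and negatively in the body. It is a clause \emph{for} $a$. If
$B = N = \emptyset$, it is a \emph{fact} and is identified with $a$. A
\emph{program} is a finite set of clauses.

For a program $P$ and $S \subseteq \At$, let $\Gamma_P(S)$ be the least set
closed under the clauses $a \If B$ such that $(a \If B, \neg N) \in P$ and
$N \cap S = \emptyset$. The map $\Gamma_P$ is antitone. Its fixpoints are the
\emph{stable models} of $P$ \cite{gelfond88}. Let $T_P$ be the least fixpoint
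of $\Gamma_P^2$, and let $U_P = \Gamma_P(T_P)$. Then
$\Gamma_P(U_P) = T_P \subseteq U_P$. The \emph{well-founded model}
\cite{vangelder91,vangelder93} is $\WFS(P) = (T_P, U_P)$. The atoms in
$U_P \setminus T_P$, which it leaves undefined, will be called \emph{open} in
$P$.

Only the following notions are needed from \cite{bry02}.

\begin{definition}[N$^4$ Herbrand Model]
An {\em N$^4$ Herbrand interpretation} is a pair $(T,U)$ of sets of atoms with
$T \subseteq U$. It is a {\em model} of $P$ if, for every clause
$a \If B, \neg N$ of $P$, $B \subseteq T$ and $N \cap U = \emptyset$ imply
$a \in T$. The {\em value} of an atom is {\em true} if it is in $T$,
{\em false} if it is not in $U$, and {\em undefined} otherwise.
\end{definition}

In N$^4$, $T$ is the set of atoms that hold and $U$ is the set of atoms whose
double negation holds. The well-founded model is a model in this sense, and so
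is $(M,M)$ for every classical model $M$.

\section{Semantics and Principles}

\begin{definition}[Semantics]\label{def:semantics}
A {\em semantics} $\SEM$ assigns to every program $P$ a model $\SEM(P)$ of $P$
in which all atoms without a clause in $P$ are false. It is {\em sound for
stable models} if $T \subseteq M \subseteq U$ whenever $\SEM(P) = (T,U)$ and
$M$ is a stable model of $P$.
\end{definition}

If $\SEM$ is understood, ``true in $P$'' stands for ``true in $\SEM(P)$''.
Definition \ref{def:semantics} covers sceptical reasoning from several models.
Indeed, if a non-empty family of models $(T_i, U_i)$ is selected, each making
the atoms without clauses false, then $(\bigcap_i T_i, \bigcup_i U_i)$ is again
such a model.

\begin{example}
The program $\{a \If \neg b\}$ has two minimal N$^4$ Herbrand models,
$(\{a\},\{a\})$ and $(\emptyset,\{b\})$. Sceptical reasoning from all minimal
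N$^4$ models therefore makes neither $b$ false nor $a$ true. Negation as
failure requires a further selection. The selection of the complete minimal
models in \cite{bry02} gives the stable models, and $\{p \If \neg p\}$ has
none. The question is whether some other selection does better.
\end{example}

\begin{definition}[Partial Evaluation Step]\label{def:steps}
A {\em partial evaluation step} changes a program $P$ in one of the following
ways.
\begin{enumerate}
\item[E1] A clause $a \If B, \neg N$ with $b \in B$, $b \neq a$, is replaced
  by the clauses $a \If (B \setminus \{b\}) \cup B', \neg (N \cup N')$, one for
  each clause $b \If B', \neg N'$ of $P$.
\item[E2] A clause $a \If B, \neg N$ is deleted, provided that $a \in B$ or $P$
  has another clause $a \If B', \neg N'$ with $B' \subseteq B$ and
  $N' \subseteq N$.
\item[E3] An occurrence of $\neg d$ is deleted, provided that $P$ has no clause
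  for $d$; or a clause containing $\neg d$ is deleted, provided that $d$ is a
  fact of $P$.
\item[E4] An occurrence of $\neg d$ is replaced by $\neg b$, provided that the
  only clause for $d$ is $d \If b$, where $b$ is an atom.
\end{enumerate}
\end{definition}

E1 to E3 are the transformations of Brass and Dix \cite{brass99}: unfolding,
elimination of tautologies and of non-minimal clauses, and positive and
negative reduction. E3 unfolds $\neg d$ if $d$ is defined by a truth value. E4
does so if $d$ is defined by a single atom.

\begin{definition}[Principles]\label{def:principles}
A semantics $\SEM$ satisfies
\begin{enumerate}
\item {\em Partial Evaluation} if $\SEM(P) = \SEM(Q)$ whenever $Q$ results from
  $P$ by a partial evaluation step;
\item {\em Weak Relevance} if, whenever an atom $e$ occurs in no body of $P$,
  deleting all clauses for $e$ changes the value of no other atom;
\item {\em Cautious Monotonicity} if, whenever the atoms $a$ and $b$ are true
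  in $P$, $b$ is true in $P \cup \{a\}$.
\end{enumerate}
A semantics satisfying 1 and 2 is called {\em invariant}.
\end{definition}

Weak Relevance is a special case of Dix's Relevance, since no other atom
depends on the clauses for $e$. In its presence, it makes no difference if E1
is demanded only for atoms $b$ that never occur negated. One can add $d \If b$
for a new atom $d$, change each $\neg b$ into $\neg d$, unfold $b$, and undo
the first two changes.

For an atom $c$, the notation $P \sim_c Q$ means that $P$ and $Q$ are connected
by finitely many partial evaluation steps and deletions as in Definition
\ref{def:principles} (2) with $e \neq c$, each applied forwards or backwards.
An invariant semantics then gives $c$ the same value in $P$ and in $Q$.

\begin{proposition}\label{prop:wfs}
Partial evaluation steps preserve the stable models and the well-founded model.
$\WFS$ is invariant, cautiously monotonic, and sound for stable models.
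\end{proposition}

\section{Cautiously Monotonic Semantics}

Invariance makes it possible to work with operators instead of clauses.

\begin{definition}[Operator]
An {\em operator} on a finite set $X$ of atoms is an antitone map $G$ from the
subsets of $X$ to the subsets of $X$. It is {\em reduced} if
$G(\emptyset) = X$ and $G(X) = \emptyset$. Its {\em program} is
\[ [G] = \{\, a \If \neg N \mid N \subseteq X,\ a \in G(X \setminus N) \,\}. \]
\end{definition}

Since $G$ is antitone, $\Gamma_{[G]}(S) = G(S \cap X)$ for all $S$. The next
two propositions adapt the residual program construction of \cite{brass99}.

\begin{proposition}\label{prop:normal}
If $\Gamma_P = \Gamma_Q$, then $P$ and $Q$ can be transformed by E1 and E2 into
the same program. The bodies of this program consist of negative literals
occurring in $P$.
\end{proposition}

\begin{proposition}\label{prop:reduced}~
\begin{enumerate}
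\item For every program $P$ there is a reduced operator $G$ on the set of its
  open atoms such that $P \sim_c [G]$ for all open $c$.
\item An invariant semantics agrees with $\WFS$ on all atoms that are not open.
\item If an invariant semantics differs from $\WFS$, then there are a reduced
  operator $G$ on a set $X$ and an atom $c \in X$ that is true in $[G]$.
\end{enumerate}
\end{proposition}

Two means of carrying conclusions from one operator to another will be used.
The first says that atoms with identical definitions can be merged. This is
where E4 is needed.

\begin{proposition}[Merging]\label{prop:merge}
Let $G$ be an operator on $X$ and $K$ an operator on $Z \supseteq X$. Let
$\pi : Z \to X$ be the identity on $X$. Assume:
\begin{enumerate}
\item[(i)] For all $S \subseteq Z$ and $z \in Z$, $z \in K(S)$ iff
  $\pi(z) \in K(S)$.
\item[(ii)] For all $R \subseteq X$, $K(\pi^{-1}(R)) \cap X = G(R)$.
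\end{enumerate}
Then $[K] \sim_x [G]$ for all $x \in X$. Under an invariant semantics,
$z \in Z$ is true in $[K]$ if $\pi(z)$ is true in $[G]$.
\end{proposition}

The second says that an operator can be enlarged wherever it fails to yield a
given true atom. This is where Cautious Monotonicity enters.

\begin{proposition}[Enlarging]\label{prop:enlarge}
Let $\SEM$ be invariant and cautiously monotonic. Let $K$ and $K'$ be operators
on $Z$, and let $c \in Z$ be true in $[K]$. Assume that
$K(S) \subseteq K'(S)$ for all $S \subseteq Z$, with equality whenever
$c \in K(S)$. Then every atom true in $[K]$ is true in $[K']$.
\end{proposition}

\begin{theorem}\label{thm:main}
A semantics of finite propositional normal programs satisfies Partial
Evaluation (E1 to E4), Weak Relevance, and Cautious Monotonicity iff it is the
well-founded semantics.
\end{theorem}

The idea of the proof is as follows. Suppose that $c$ is true in $[G]$ for a
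reduced operator $G$ on $X$. Figure \ref{fig:square} defines three operators on
the square $Z = X \times X$. Merging each row turns $K_1$ into $G$, and merging
each column turns $K_2$ into $G$. Both can be enlarged to $K$. Hence the row
and the column of $c$ are both true in $[K]$. But the only value of $K$ that
contains a full row and a full column is the whole square. So all atoms are
true in $[K]$, although every clause of $[K]$ has a negative literal. This is
incompatible with Cautious Monotonicity.

\begin{figure}
\begin{center}
\begin{tabular}{|c|c||c|c|c|}
\hline
$A_1$ & $A_2$ & $K_1(S)$ & $K_2(S)$ & $K(S)$ \\
\hline\hline
empty & empty & $\emptyset$ & $\emptyset$ & $\emptyset$ \\
\hline
~non-empty~ & empty & ~$A_1 \times X$~ & $\emptyset$ & ~$A_1 \times X$~ \\
\hline
empty & ~non-empty~ & $\emptyset$ & ~$X \times A_2$~ & $X \times A_2$ \\
\hline
non-empty & non-empty & $Z$ & $Z$ & $Z$ \\
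\hline
\end{tabular}
\end{center}
\vspace{-1em}
\caption{Three operators on $Z = X \times X$. Here $A_i = G(\pi_i(S))$, where
$\pi_1$ and $\pi_2$ are the two projections}\label{fig:square}
\end{figure}

\begin{example}\label{ex:cases}
Let $P = \{a \If \neg b ~;~ b \If \neg a ~;~ p \If a ~;~ p \If b\}$. The atom
$p$ is open and belongs to both stable models. $P$ is order-consistent, and on
order-consistent programs the stable semantics is cautiously monotonic
\cite{turner01}. Nevertheless, by Theorem \ref{thm:main}, no invariant and
cautiously monotonic semantics makes $p$ true in this one program.
\end{example}

Neither Cautious Monotonicity nor the additional step E4 can be dropped from
Theorem \ref{thm:main}.

\begin{proposition}\label{prop:sharp}~
\begin{enumerate}
\item The {\em rounded semantics} $P \mapsto (U_P, U_P)$, which makes all open
  atoms true, is invariant.
\item There is a semantics other than $\WFS$ that is preserved by E1, E2, and
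  E3, satisfies Weak Relevance and Cautious Monotonicity, is sound for stable
  models, and is computable in polynomial time.
\end{enumerate}
\end{proposition}

\section{Tractable Semantics}

Cautious Monotonicity is not assumed in this section. The next result is not
restricted to semantics. It applies to any property of programs that the
transformations preserve.

\begin{theorem}\label{thm:rice}
Let $c$ be open in a program $P$. There is a polynomial-time map taking each
formula $\theta$ in conjunctive normal form to a program $Q_\theta$ such that:
\begin{enumerate}
\item If $\theta$ is unsatisfiable, then $Q_\theta \sim_c \{c \If \neg c\}$.
\item If $\theta$ has exactly one satisfying assignment, then
  $Q_\theta \sim_c P$.
\end{enumerate}
Consequently, unless {\rm NP} $=$ {\rm RP}, a polynomial-time function on
programs that is constant on each $\sim_c$-class takes the same value on all
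programs in which $c$ is open.
\end{theorem}

Thus, unless NP $=$ RP, no efficient test that respects the transformations can
even distinguish the odd cycle $\{c \If \neg c\}$ from the even cycle
$\{c \If \neg b ~;~ b \If \neg c\}$.

\begin{theorem}\label{thm:tractable}
Let $\SEM$ be an invariant semantics of finite propositional normal programs.
\begin{enumerate}
\item If $\SEM$ is computable in polynomial time and {\rm NP} $\neq$ {\rm RP},
  then $\SEM$ is $\WFS$ or the rounded semantics.
\item If $\SEM$ is sound for stable models and differs from $\WFS$, then it is
  {\rm coNP}-hard, under polynomial-time many-one reductions, to decide whether
  an atom is true in a program.
\end{enumerate}
\end{theorem}

The second statement bears on the proof theory asked for in \cite{bry02}.
Unless NP $=$ coNP, $\WFS$ is the only invariant semantics that is sound for
stable models and whose true atoms have proofs of polynomial size, checkable in
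polynomial time.

\section{Semantics of First-Order Programs}

In this section, a first-order language is fixed that has at least one constant
and infinitely many predicate symbols of each arity. Function symbols are
allowed. A program is a finite set of normal clauses, possibly with variables.
$\Gamma_P$, $\WFS$, models, and semantics are defined as before, from the
ground instances of the clauses. Positive recursion can no longer be removed by
finitely many unfoldings. Therefore, E1 and E2 are replaced by the property
they yield in Proposition \ref{prop:normal}.

\begin{definition}[First-Order Principles]~
\begin{enumerate}
\item[F1] If $\Gamma_P = \Gamma_Q$, then $\SEM(P) = \SEM(Q)$.
\item[F2] If $d(\bar x) \If p(\bar x)$, with distinct variables $\bar x$, is
  the only clause for the predicate $d$, then replacing an occurrence of
  $\neg d(\bar t)$ by $\neg p(\bar t)$ does not change $\SEM(P)$.
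\item[F3] If clauses are added to $P$ whose head predicates do not occur in $P$
  and are not negated in the added clauses, then the ground atoms of all other
  predicates keep their values.
\item[F4] If the ground atoms $a$ and $b$ are true in $P$, then $b$ is true in
  $P \cup \{a\}$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:first-order}
$\WFS$ satisfies F1 to F4 and is sound for stable models. If a semantics of
first-order programs has these properties, then every ground atom it makes true
(false, resp.) is true (false, resp.) in the well-founded model.
\end{theorem}

The proof gives every predicate a second copy, which plays the role of its
double negation in N$^4$. The well-founded model, seen as an N$^4$
interpretation, then becomes a stable model of a program that is reached using
F1 to F4 alone. In contrast to Theorem \ref{thm:main}, soundness does not
follow from the principles here.

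\begin{proposition}\label{prop:nonstandard}
For the language with one constant and one unary function symbol, some
semantics satisfies F1 to F4 and draws all conclusions of $\WFS$ and further
ones.
\end{proposition}

\section{Perspectives and Related Work}

The classification of semantics by principles is due to Dix
\cite{dix95a,dix95b}. He proved that $\WFS$ is cumulative and that every
semantics which is well-behaved in his sense extends $\WFS$. His list admits
proper extensions of $\WFS$, and he proposed characterizations of two of them.
These proposals rest on a weaker principle of partial evaluation and are not
decided here. The closest earlier result is that of Brass and Dix
\cite{brass99}, cf.\ also \cite{brass01}: $\WFS$ is the weakest semantics
preserved by E1 to E3. Propositions \ref{prop:wfs} to \ref{prop:reduced} are in
essence known from these works, and are proved below for completeness.
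Unfolding a program into clauses with negative bodies goes back to
\cite{bry89,dung89}, and its use for justifying unfold/fold transformations to
\cite{aravindan95}. What is added here is the matching upper bound.

Semantics that extend the stable models while aiming at existence, relevance,
and cumulativity are studied in \cite{pinto11,abrantes14}. Extensions of $\WFS$
by further rewriting rules are studied in \cite{dix01}. These works examine
particular semantics or families. Theorems \ref{thm:main} and
\ref{thm:tractable} apply to every proposal that fits Definition
\ref{def:semantics} and say what it has to give up.

Some ingredients of the proofs have been borrowed. Doubling the predicates of a
program is the device of Drabent and Martelli \cite{drabent91} and Wallace
\cite{wallace93}, whose resemblance to N$^4$ is noted in \cite{bry02}. The
encoding of a variable by two atoms, one for each literal, is standard for
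monotone formulas. Theorem \ref{thm:rice} is in the spirit of the analogues of
Rice's theorem for circuits by Borchert and Stephan \cite{borchert00}, and its
last assertion relies on \cite{valiant86}.

Three questions remain. The first is whether NP $\neq$ RP can be weakened to P
$\neq$ NP in Theorem \ref{thm:tractable} (1). The second is whether soundness
for stable models can be dropped from Theorem \ref{thm:first-order} for
function-free programs, once a form of E3 is added. The third is whether
similar principles single out one of the competing well-founded semantics of
disjunctive programs.

\section*{Appendix: Proofs}

\ProofOf{Proposition \ref{prop:wfs}}
Let $Q$ result from $P$ by one step. E2 clearly preserves $\Gamma_P$. For E1,
the new clauses follow from the old ones, so
$\Gamma_Q(S) \subseteq \Gamma_P(S)$. Conversely, $\Gamma_Q(S)$ is closed under
the replaced clause. Indeed, assume $B \subseteq \Gamma_Q(S)$ and
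$N \cap S = \emptyset$. Then $b$ is derived by a clause of $Q$, which is a
clause of $P$ since $b \neq a$, and the corresponding new clause yields $a$.
Thus, E1 preserves $\Gamma_P$.

For the two forms of E3 and for E4, consider respectively the properties
\[ d \notin S, \qquad d \in S, \qquad d \in S \mbox{ iff } b \in S \]
of a set $S$. In each case, all values of $\Gamma_P$ and $\Gamma_Q$ have the
property, and the two maps agree on the sets that have it. Hence $\Gamma_P^2$
and $\Gamma_Q^2$ have the same fixpoints, and $\Gamma_P$ and $\Gamma_Q$ agree
on them. So the stable models and the well-founded model are preserved.

If $e$ occurs in no body and $Q$ is $P$ without the clauses for $e$, then
$\Gamma_Q(S) = \Gamma_P(S) \setminus \{e\}$, and neither map depends on whether
$e \in S$. This gives Weak Relevance. A stable model $M$ is a fixpoint of
$\Gamma_P^2$, so $T_P \subseteq M = \Gamma_P(M) \subseteq U_P$. This gives
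soundness.

Finally, let $\Gamma = \Gamma_P$ and $\Delta = \Gamma_{P \cup \{a\}}$ for an
arbitrary atom $a$. Then $\Gamma(S) \subseteq \Delta(S)$, with equality if
$a \in \Gamma(S)$. It follows that
\[ (\star) \quad \mbox{if } S \subseteq Y = \Delta^2(Y) \mbox{ and }
   a \in \Gamma(S), \mbox{ then } \Gamma^2(S) \subseteq Y. \]
Indeed, $\Delta(Y) \subseteq \Delta(S) = \Gamma(S)$, hence
$\Gamma^2(S) \subseteq \Gamma(\Delta(Y)) \subseteq \Delta^2(Y) = Y$. If
$a \in T_P$, then $a \in \Gamma(S)$ for all $S \subseteq U_P$. By $(\star)$ and
induction, all iterates of $\Gamma^2$ from $\emptyset$ are contained in
$T_{P \cup \{a\}}$. Thus, $T_P \subseteq T_{P \cup \{a\}}$. \EndProof

\ProofOf{Proposition \ref{prop:normal}}
Treat the atoms $b$ of $P$ one after the other. Delete the clauses for $b$ that
have $b$ in their positive body, and then unfold $b$ in each clause in which it
still occurs positively. Afterwards, $b$ occurs in no positive body, and later
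steps do not reintroduce it. When all atoms have been treated, apply E2 as long
as possible. No new negative literals have appeared, and $\Gamma_P$ has been
preserved. Hence the resulting program consists of the clauses $a \If \neg N$
such that $N$ is minimal with $a \in \Gamma_P(\At \setminus N)$. It depends on
$\Gamma_P$ only. \EndProof

\ProofOf{Proposition \ref{prop:reduced}}
Remove the positive body literals of $P$ by Proposition \ref{prop:normal}. Then
apply E2 and E3 as long as possible; each step shortens the program. Let $P'$
be the result, $F$ its set of facts, and $X$ the set of its other heads. Every
clause of $P'$ that is not a fact has the form $x \If \neg N$ with $x \in X$
and $\emptyset \neq N \subseteq X$. Therefore,
\[ \Gamma_{P'}(\emptyset) = \Gamma_{P'}(F) = F \cup X
   \quad\mbox{and}\quad \Gamma_{P'}(X) = \Gamma_{P'}(F \cup X) = F. \]
By Proposition \ref{prop:wfs}, $T_P = F$ and $U_P = F \cup X$.
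\begin{enumerate}
\item The operator $G(R) = \Gamma_{P'}(R) \cap X$ on $X$ is reduced. The atoms
  of $F$ occur in no body of $P'$, and $\Gamma_{P' \setminus F} =
  \Gamma_{[G]}$. Hence $P \sim_c P' \setminus F \sim_c [G]$ for $c \in X$.
\item $\SEM(P) = \SEM(P')$ is a model of $P'$, so the atoms of $F$ are true.
  The atoms outside $F \cup X$ have no clause in $P'$, so they are false.
\item By 2, some atom $a$ that is open in some $P$ is true or false in $P$. If
  it is false, add $e \If \neg a$ for a new atom $e$. Then $e$ is open. By Weak
  Relevance $a$ stays false, so $e$ is true. In both cases an open atom is true
  in some program, and 1 applies. \EndProof
\end{enumerate}

\ProofOf{Proposition \ref{prop:merge}}
Let $Q$ consist of the clauses of $[K]$ with head in $X$ and of the clauses
$z \If \pi(z)$ for $z \in Z \setminus X$. By (i), $\Gamma_Q = \Gamma_{[K]}$, so
Proposition \ref{prop:normal} connects $Q$ and $[K]$. Using E4, replace in $Q$
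each $\neg z$ with $z \in Z \setminus X$ by $\neg \pi(z)$. These atoms $z$ then
occur in no body; delete their clauses. The remaining program is
\[ Q' = \{\, x \If \neg \pi(N) \mid N \subseteq Z,\
            x \in K(Z \setminus N) \cap X \,\}. \]
For $R \subseteq X$, $\pi(N)$ is disjoint from $R$ iff $N$ is disjoint from
$\pi^{-1}(R)$. Hence $\Gamma_{Q'}(R) = K(\pi^{-1}(R)) \cap X = G(R)$ by (ii).
Thus, $\Gamma_{Q'} = \Gamma_{[G]}$, and
$[K] \sim_x Q \sim_x Q' \sim_x [G]$ for $x \in X$.

If $\pi(z)$ is true in $[G]$, it is therefore true in $Q$. Since $\SEM(Q)$ is a
model of $Q$, $z$ is true in $\SEM(Q) = \SEM([K])$. \EndProof

\ProofOf{Proposition \ref{prop:enlarge}}
Let $g \notin Z$ be an atom, and let
\[ Q_0 = [K] \cup \{g \If c\}, \qquad
   Q = Q_0 \cup \{\, z \If g, \neg N \mid (z \If \neg N) \in [K'] \,\}. \]
Let $b$ be true in $[K]$. By Weak Relevance, $b$ and $c$ are true in $Q_0$.
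Hence so is $g$.

Let $S \subseteq Z$. If $c \notin K(S)$, then $g$ is not derived and
$\Gamma_Q(S) = K(S)$. If $c \in K(S)$, then
$\Gamma_Q(S) = K(S) \cup \{g\} \cup K'(S) = K(S) \cup \{g\}$. Since only atoms
of $Z$ are negated, $\Gamma_Q = \Gamma_{Q_0}$. By Proposition
\ref{prop:normal}, $b$ and $g$ are true in $Q$.

By Cautious Monotonicity, $b$ is true in $Q \cup \{g\}$. Now
$\Gamma_{Q \cup \{g\}}(S) = K'(S) \cup \{g\}$ for all $S \subseteq Z$. By
Proposition \ref{prop:normal}, $b$ is true in $[K'] \cup \{g\}$. By Weak
Relevance, it is true in $[K']$. \EndProof

\ProofOf{Theorem \ref{thm:main}}
$\WFS$ satisfies the principles by Proposition \ref{prop:wfs}. Assume that
$\SEM \neq \WFS$ satisfies them too. By Proposition \ref{prop:reduced} (3),
some $c \in X$ is true in $[G]$, where $G$ is a reduced operator on $X$.

Regard $Z = X \times X$ as a set of atoms, $(x,x)$ being the atom $x$ and the
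other pairs being new atoms. Both projections $\pi_1, \pi_2 : Z \to X$ are then
the identity on $X$. For $S \subseteq Z$, let $A_i = G(\pi_i(S))$, and define
$K_1(S)$, $K_2(S)$, and $K(S)$ by Figure \ref{fig:square}. These three sets
grow with $A_1$ and $A_2$, and $A_1$ and $A_2$ shrink as $S$ grows. So $K_1$,
$K_2$, and $K$ are operators.

\Step{Step 1: The row $\{c\} \times X$ is true in $[K_1]$.}
Apply Proposition \ref{prop:merge} with $\pi = \pi_1$. Every value of $K_1$ is
a union of rows, which is (i). For (ii), let $S = R \times X$. If
$R = \emptyset$, then $A_1 = A_2 = X$ and $K_1(S) = Z = G(R) \times X$. If
$R \neq \emptyset$, then $\pi_2(S) = X$, so $A_2 = \emptyset$ and again
$K_1(S) = G(R) \times X$. The diagonal elements of this set form $G(R)$.

\Step{Step 2: The cross $C = (\{c\} \times X) \cup (X \times \{c\})$ is true in
$[K]$.}
By Figure \ref{fig:square}, $K_1(S) \subseteq K(S)$, with equality unless
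$K_1(S)$ is empty. The atom $c = (c,c)$ is true in $[K_1]$ by Step 1. By
Proposition \ref{prop:enlarge}, the row $\{c\} \times X$ is true in $[K]$. The
same two steps with $K_2$ and $\pi_2$ show that the column $X \times \{c\}$ is
true in $[K]$.

\Step{Step 3: All atoms of $Z$ are true in $[K]$.}
Every value of $K$ is a union of rows or a union of columns. If it contains
$C$, it is therefore $Z$. Hence adding to $[K]$ the clauses $z \If C$, for
$z \in Z$, does not change $\Gamma_{[K]}$. By Proposition \ref{prop:normal},
$\SEM([K])$ is a model of these clauses. The claim follows from Step 2.

\Step{Step 4: Contradiction.}
Let $e \notin Z$ be an atom. By Weak Relevance, all atoms of $Z$ are true in
$[K] \cup \{e \If c\}$, and hence so is $e$. By E1, the same holds in
\[ Q = [K] \cup \{\, e \If \neg N \mid (c \If \neg N) \in [K] \,\}. \]
Add the atoms of $Z$ to $Q$ as facts, one at a time. By Cautious Monotonicity,
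all atoms of $Z \cup \{e\}$ stay true. Since $G(X) = \emptyset$, also
$K(Z) = \emptyset$, so every clause $e \If \neg N$ of $Q$ has
$\emptyset \neq N \subseteq Z$. Thus, E3 deletes all clauses for $e$ from
$Q \cup Z$. So $e$ is both true and false in $Q \cup Z$, which is impossible.
\EndProof

\ProofOf{Proposition \ref{prop:sharp}}
1. Since $T_P \subseteq U_P = \Gamma_P(T_P)$, the pair $(U_P,U_P)$ is a model
of $P$. The other properties are inherited from $\WFS$.

\medskip\noindent
2. Write $\Gamma$, $T$, $U$ for $\Gamma_P$, $T_P$, $U_P$. Call an open atom $p$
a \emph{liar} if $p \in \Gamma(U \setminus \{p\})$ and
$p \notin \Gamma(T \cup \{p\})$. Call a pair $(x,y)$ of distinct open atoms
\emph{biased} if, for some liar $p$,
\[ x \in \Gamma(U \setminus \{y\}), \qquad
   y \notin \Gamma(T \cup \{x\}), \qquad
   x \in \Gamma(U \setminus \{p\}). \]
Let $V$ and $W$ be the sets of first and of second components of biased pairs.

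These sets are disjoint. For, let $(x,y)$ be biased with liar $p$, and let
$(x',x)$ be biased. Since $\Gamma$ is antitone,
$x \in \Gamma(U \setminus \{p\})$ and $x \notin \Gamma(T \cup \{x'\})$ force
$x' = p$. Then $p \in \Gamma(U \setminus \{x\})$ and
$p \notin \Gamma(T \cup \{p\})$ force $p = x$. This contradicts $x' \neq x$.

Let $S_0 = T \cup V$. Both $S_0$ and $\Gamma(S_0)$ are contained in
$U \setminus W$, and $S_0 \subseteq \Gamma(U \setminus W)$. Hence
$S_0 \subseteq \Gamma(S_0)$ and $S_0 \subseteq \Gamma^2(S_0)$. As $\Gamma^2$ is
monotone, the sets $S_n = \Gamma^{2n}(S_0)$ increase and satisfy
$S_n \subseteq \Gamma(S_n)$. Let $T^*$ be their final value,
$U^* = \Gamma(T^*)$, and $\SEM(P) = (T^*,U^*)$. Then
$T \subseteq T^* = \Gamma(U^*) \subseteq U^* \subseteq U$. So $\SEM$ is a
semantics, and it is computable in polynomial time. It makes the open atom $x$
true in
\[ \{x \If \neg y ~;~ y \If \neg x ~;~ x \If \neg p ~;~ p \If \neg p\}. \]

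\Step{E1 to E3 and Weak Relevance:}
The definition uses only $T$, $U$, and the values of $\Gamma$ on sets between
them. By the proof of Proposition \ref{prop:wfs}, E1 to E3 change none of
these. If $e$ occurs in no body, then $\Gamma(U \setminus \{e\}) = T$ and
$\Gamma(T \cup \{e\}) = U$. So $e$ is not a liar and is in no biased pair.
Deleting its clauses merely removes $e$ from the sets constructed.

\Step{Soundness:}
If $p$ is a liar and $T \subseteq S \subseteq U$, then $p \in \Gamma(S)$ iff
$p \notin S$. So a program with a liar has no stable model. On all other
programs, $\SEM$ agrees with $\WFS$. Taking $S = T^*$ also shows that every
liar is in $U^* \setminus T^*$.

\Step{Cautious Monotonicity:}
Let $a \in T^*$, $Q = P \cup \{a\}$, $\Delta = \Gamma_Q$, and
$(T',U') = \WFS(Q)$. For $S \subseteq U^*$, $a \in \Gamma(S)$ and so
$\Delta(S) = \Gamma(S)$. Hence $T^*$ is a fixpoint of $\Delta^2$, and
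$T' \subseteq T^*$. By $(\star)$ and induction, $T \subseteq T'$. Applying
$\Delta$ gives $U^* \subseteq U' \subseteq U$. Consequently,
$\Gamma(U \setminus \{q\}) \subseteq \Delta(U' \setminus \{q\})$ for all $q$,
and $\Delta(T' \cup \{q\}) \subseteq \Gamma(T \cup \{q\})$ for $q \in U^*$.

Let $(x,y)$ be biased in $P$ with liar $p$. By these inclusions, $p$ is a liar
of $Q$ and the three conditions on $x$, $y$, and $p$ hold in $Q$. Moreover,
$x \in U'$ and $y \notin T'$, because $x \in T^*$ and $y \notin U^*$. If
$y \notin U'$, then $x \in \Delta(U') = T'$. So either $x \in T'$, or both
atoms are open in $Q$ and $(x,y)$ is biased in $Q$. Thus, $S_0$ is contained in
the set $Y$ of atoms true in $\SEM(Q)$, which is a fixpoint of $\Delta^2$. By
$(\star)$ and induction, $T^* \subseteq Y$. \EndProof

\ProofOf{Theorem \ref{thm:rice}}
Two preparations are needed, which also serve in the next proof.

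\Step{Small programs:}
Let $K$ be an operator on $Z$. Assume that each condition ``$z \in K(S)$'' is
given by a formula built with conjunctions and disjunctions from conditions
``$z' \notin S$''. Take a new atom for each subformula. Define it by one clause
with body $\neg z'$ for a leaf, by one clause for a conjunction, and by one
clause per disjunct for a disjunction. Define each $z \in Z$ by the atom of its
formula. This gives in polynomial time a program $\langle K \rangle$ in which
only atoms of $Z$ are negated and for which
$\Gamma_{\langle K \rangle}(S) \cap Z = K(S \cap Z)$. By Proposition
\ref{prop:normal}, the new atoms can be removed from all bodies, and then their
clauses can be deleted. Hence $\langle K \rangle \sim_z [K]$ for $z \in Z$.
Furthermore, if $K(S) = S$, then $\Gamma_{\langle K \rangle}(S)$ is a stable
model of $\langle K \rangle$ whose intersection with $Z$ is $S$.

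\Step{Sets of literals:}
It can be assumed that $\theta$ has at least one variable. Let $\Lambda$ be the
set of all literals over its variables, and let $\bar\lambda$ be the complement
of $\lambda \in \Lambda$. An assignment is identified with the set of literals
it makes true. A subset of $\Lambda$ is \emph{clashing} if it contains two
complementary literals, and \emph{covering} if it meets every clause of
$\theta$. Every assignment that extends a covering set satisfies $\theta$. So,
if $\theta$ is unsatisfiable, every covering set is clashing. If $\theta$ has a
unique satisfying assignment $w$, then $w$ is the only covering set that is not
clashing.

\Step{Construction:}
By Proposition \ref{prop:reduced} (1), $P \sim_c [G]$ for a reduced operator
$G$ on a set $X \ni c$. If $X = \{c\}$, then $[G] = \{c \If \neg c\}$ and
$Q_\theta = P$ will do. Otherwise, let $Z$ consist of $X$ and of new atoms
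$y^{x,x'}_\lambda$ for distinct $x, x' \in X$ and $\lambda \in \Lambda$. For
$S \subseteq Z$, the sets
\[ S^{x,x'} = \{\lambda \mid y^{x,x'}_\lambda \in S\} \qquad (x' \neq x) \]
are called the \emph{registers} of $x$. Say that $S$ \emph{overflows} if, for
some $x$, all registers of $x$ are clashing. Define $D(S) \subseteq X$ and
$L(S) \subseteq \Lambda$ as follows.
\begin{enumerate}
\item $x \in D(S)$ iff $S$ overflows, or each register of $x$ is clashing or
  covering.
\item $\lambda \in L(S)$ iff, for some $x$, each register of $x$ is clashing or
  is a covering set containing $\lambda$.
\end{enumerate}
With $A = G(D(S))$, let $K(S) \cap X = A$, and let
$y^{x,x'}_\lambda \in K(S)$ iff
\[ (x \in A \mbox{ and } x' \in A) \ \mbox{ or } \
   (x \in A \mbox{ and } \bar\lambda \notin L(S)) \ \mbox{ or } \
   (x' \in A \mbox{ and } \lambda \notin L(S)). \]
Membership in $D(S)$ and in $L(S)$ is expressed by negation-free formulas of
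polynomial size in the conditions ``$z \in S$''. The condition $x \in A$ says
that $N \cap D(S) = \emptyset$ for some clause $x \If \neg N$ of the fixed
program $[G]$. By De Morgan's laws, $K$ is an operator given by formulas of
polynomial size of the kind considered above. Let
$Q_\theta = \langle K \rangle$.

\Step{Case 1: $\theta$ is unsatisfiable.}
Then $D(S) = X$ if $S$ overflows, and $D(S) = \emptyset$ otherwise.
Accordingly, $K(S) = \emptyset$ or $K(S) = Z$. The set $Z$ overflows and
$\emptyset$ does not. Proposition \ref{prop:merge}, applied to the constant map
$Z \to \{c\}$ and the reduced operator on $\{c\}$, gives
$[K] \sim_c \{c \If \neg c\}$.

\Step{Case 2: $\theta$ has the unique satisfying assignment $w$.}
Let $\pi$ be the identity on $X$. Let $\pi(y^{x,x'}_\lambda)$ be $x$ if
$\lambda \in w$, and $x'$ otherwise. It suffices to check (i) and (ii) of
Proposition \ref{prop:merge}.

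(i) If $D(S)$ is $\emptyset$ or $X$, then $K(S)$ is $Z$ or $\emptyset$, and
there is nothing to prove. Otherwise, $S$ does not overflow and
$D(S) \neq \emptyset$. Each register of an element of $D(S)$ is clashing or
equal to $w$, so $w \subseteq L(S)$. Conversely, let $x$ witness
$\lambda \in L(S)$. Since $S$ does not overflow, some register of $x$ is not
clashing. This register is covering, hence equal to $w$, and it contains
$\lambda$. Thus, $L(S) = w$. The condition for $y^{x,x'}_\lambda \in K(S)$ now
reduces to $x \in A$ if $\lambda \in w$, and to $x' \in A$ otherwise.

(ii) Let $S = \pi^{-1}(R)$. If $x \in R$, then $S^{x,x'}$ is $\Lambda$ for
$x' \in R$ and $w$ for $x' \notin R$. If $x \notin R$, then $S^{x,x'}$ is
$\Lambda \setminus w$ or $\emptyset$, and these sets are neither clashing nor
covering. So $S$ overflows iff $R = X$, and in all cases $D(S) = R$. Hence
$K(S) \cap X = G(R)$.

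\Step{Consequence:}
Assume that a function as in the statement takes different values on $P$ and on
$\{c \If \neg c\}$. Evaluating it on $Q_\theta$ distinguishes, in polynomial
time, the unsatisfiable formulas in conjunctive normal form from those with
exactly one satisfying assignment. By the theorem of Valiant and Vazirani
\cite{valiant86}, the existence of such an algorithm implies NP $=$ RP.
\EndProof

\ProofOf{Theorem \ref{thm:tractable}}
1. By Proposition \ref{prop:reduced} (2), only open atoms need to be
considered. By Theorem \ref{thm:rice}, each atom $c$ has one and the same value
$v(c)$ in all programs in which it is open. This value is not false, because
$c$ is false in no model of $\{c \If \neg c\}$. If all $v(c)$ are undefined,
then $\SEM = \WFS$. Otherwise, some $v(c)$ is true. Any atom $e \neq c$ is then
open and true in $\{c \If \neg c ~;~ e \If c\}$, so $v(e)$ is true. Hence
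$\SEM$ is the rounded semantics.

\medskip\noindent
2. By Proposition \ref{prop:reduced} (3), some $c \in X$ is true in $[G]$,
where $G$ is a reduced operator on $X$. Let $\theta$ and $\Lambda$ be as in the
preceding proof. Let $Z$ consist of $X$ and of new atoms $y^x_\lambda$ for
$x \in X$ and $\lambda \in \Lambda$. Let $\pi(x) = \pi(y^x_\lambda) = x$ and
$S^x = \{\lambda \mid y^x_\lambda \in S\}$. For $z \in Z$, let
$E_z = \emptyset$ if $z \in X$, and $E_z = \{\bar\lambda\}$ if $z$ is one of
the atoms $y^x_\lambda$. Define
\begin{align*}
D_z(S) &= \{\, x \in X \mid S^x \mbox{ is clashing, or } S^x
              \mbox{ is covering and } E_z \subseteq S^x \,\}, \\
K(S)   &= \{\, z \in Z \mid \pi(z) \in G(D_z(S)) \,\}.
\end{align*}
As before, $K$ is an operator and $\langle K \rangle$ is computable from
$\theta$ in polynomial time.

If $\theta$ is unsatisfiable, then $D_z(S)$ is the set of those $x$ for which
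$S^x$ is clashing. It does not depend on $z$, and it is $R$ for
$S = \pi^{-1}(R)$. By Proposition \ref{prop:merge},
$\langle K \rangle \sim_c [G]$. So $c$ is true in $\langle K \rangle$.

If $w$ satisfies $\theta$, let
$S = \{y^x_\lambda \mid x \in X, \lambda \in w\}$. Then $S^x = w$ for all $x$.
Hence $D_z(S) = \emptyset$ for $z \in S$, and $D_z(S) = X$ for $z \notin S$.
Since $G$ is reduced, $K(S) = S$. So $\langle K \rangle$ has a stable model
that does not contain $c$. By soundness, $c$ is not true in
$\langle K \rangle$. \EndProof

\ProofOf{Theorem \ref{thm:first-order}}
$\WFS$ satisfies F1 by definition. F2, F4, and soundness are shown as in the
proof of Proposition \ref{prop:wfs}, with the iteration of $\Gamma^2$ continued
through the ordinals. F3 holds because, on the other predicates, the added
clauses do not change the values of $\Gamma_P$, and these values do not depend
on the new head predicates.

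Let $\SEM$ have the stated properties. It suffices to treat true atoms. Indeed,
if $a \in U_P$ is false in $\SEM(P)$, add $e \If \neg a$ for a new nullary
predicate $e$. By F3, $e$ is true under $\SEM$, but it is not true under
$\WFS$.

So assume that the ground atom $c$ is true in $\SEM(P)$ and $c \notin T_P$. For
each predicate $p$ of $P$, take new predicates $p'$, $d_p$, and $d'_p$ of the
same arity. Let $g$ and $g'$ be new nullary predicates. The atom $c$ stays true
under each of the following changes, made for all $p$.
\begin{enumerate}
\item Add $d_p(\bar x) \If p(\bar x)$ (F3). Replace each $\neg p(\bar t)$ in
  the clauses of $P$ by $\neg d_p(\bar t)$ (F2). Call the modified clauses
  $P_0$.
\item Add $g \If c$, $g' \If c$, and a copy $P_1$ of $P_0$ with $p'$ in place
  of $p$ in heads and positive body literals (F3).
\item Add $d_p(\bar x) \If p'(\bar x), g$. This is justified by F1, since $p$
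  and $p'$ have the same extension in every set $\Gamma(S)$.
\item Add $d'_p(\bar x) \If d_p(\bar x)$ (F3). Replace each
  $\neg d_p(\bar t)$ in $P_1$ by $\neg d'_p(\bar t)$ (F2).
\item Replace the clause for $d'_p$ by $d'_p(\bar x) \If p(\bar x)$ and
  $d'_p(\bar x) \If p'(\bar x), g'$. This is justified by F1: Every set
  $\Gamma(S)$ contains both $g$ and $g'$ or neither, so $d'_p$ still has the
  same extension as $d_p$.
\item Add the fact $g$. This is justified by F4, since $c$ is true and hence so
  is $g$.
\end{enumerate}
Let $Q$ be the resulting program, and let
\[ M = T_P \cup \{g\}
   \cup \{\, p'(\bar t),\, d_p(\bar t) \mid p(\bar t) \in U_P \,\}
   \cup \{\, d'_p(\bar t) \mid p(\bar t) \in T_P \,\}. \]
In the computation of $\Gamma_Q(M)$, the clauses of $P_0$ yield
$\Gamma_P(U_P) = T_P$, and those of $P_1$ yield the primed copy of
$\Gamma_P(T_P) = U_P$. The atom $g$ is derived. The atom $g'$ is not, because
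$c \notin T_P$. So the predicates $d_p$ get the extension
$T_P \cup U_P = U_P$, and the predicates $d'_p$ get the extension $T_P$. Thus,
$\Gamma_Q(M) = M$. The atom $c$ is true in $Q$ but does not belong to the
stable model $M$. This contradicts soundness. \EndProof

\ProofOf{Proposition \ref{prop:nonstandard}}
Over this Herbrand universe, there is a program $P$ for which $T_P$ is
$\Pi^1_1$-complete \cite{schlipf95}. Fix a finite fragment of ZFC that is large
enough to define $\Gamma$ and $\WFS$ and to prove that $\WFS$ is a semantics
satisfying F1 to F4. By reflection, it has countable $\omega$-models, i.e.\
models whose natural numbers are standard. For such a model $\cal M$, let
$\SEM_{\cal M}(Q) = (T^{\cal M}_Q, U^{\cal M}_Q)$ be the well-founded model of
$Q$ as computed in $\cal M$.

The programs and ground atoms of $\cal M$ are the standard ones. The set
$\Gamma_Q(S)$ is arithmetical in $S$, so $\cal M$ computes it correctly for all
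its sets $S$. In particular, $\Gamma_Q = \Gamma_{Q'}$ implies the same equation
in $\cal M$. Hence $\SEM_{\cal M}$ is a semantics satisfying F1 to F4.
Furthermore, $T^{\cal M}_Q$ is a fixpoint of $\Gamma_Q^2$ and
$U^{\cal M}_Q = \Gamma_Q(T^{\cal M}_Q)$. So $T_Q \subseteq T^{\cal M}_Q$ and
$U^{\cal M}_Q \subseteq U_Q$.

If $T^{\cal M}_P = T_P$ for all $\cal M$, then $a \in T_P$ iff
$a \in T^{\cal M}_P$ for some countable $\omega$-model $\cal M$ of the
fragment. This is a $\Sigma^1_1$ definition of a $\Pi^1_1$-complete set, which
is impossible. So some $\SEM_{\cal M}$ is strictly stronger than $\WFS$.
\EndProof

\end{document}
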